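# INTERIOR-POINT ITERATION BOUNDS INDEPENDENT OF THE DATA FOR CHEBYSHEV SYSTEMS OVER FINITE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear programs with $n$ variables and $m$ inequalities whose constraint vectors form, up to signs, a weak Chebyshev system. We assume strict feasibility, a nonempty bounded optimal set, and a starting point near the central path. For algebraic or trigonometric polynomials, the interior-point method of Allamigeon, Dadush, Loho, Natura and Végh finds an exact optimum in $O(nm^{4.67})$ iterations, whatever the nodes, right-hand side and objective. For arbitrary weak Chebyshev systems, $m^{O(\log n)}$ iterations suffice. For $m\ge 2n$ this is optimal up to the constant in the exponent. In the worst case, $m^{\Omega(\log n)}$ straight steps are needed to cross a wide neighborhood of the central path of any self-concordant barrier with a prescribed bound on its parameter, the universal barrier included.

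**Key words.** interior-point methods, Chebyshev systems, central path, straight line complexity

**AMS subject classifications.** 90C51, 90C05, 90C60, 41A50

## 1. Introduction

Faybusovich and Gekhtman [10], continuing [9], expressed the universal barrier of the cone generated by a Chebyshev system over a finite set as the logarithm of a Pfaffian. Its parameter is $O(n)$ in dimension $n$ [14], so path following reduces the duality gap by a factor $\epsilon$ in $O(\sqrt n\log(1/\epsilon))$ steps. These problems are linear programs, however, and one would like to solve them exactly. The accuracy needed to identify an optimal vertex depends on the data, and can deteriorate without limit when nodes come close to each other. We ask whether the Chebyshev property bounds the number of interior-point iterations in terms of $n$ and the number $m$ of inequalities alone.

For general linear programs no polynomial bound of this kind exists. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential lower bound for the logarithmic barrier, and Allamigeon, Gaubert and Vandame [3] extended it to all self-concordant barriers. An exponential bound for Markov decision processes is announced in [17]. The upper bounds of Vavasis and Ye [16] and of Dadush, Huiberts, Natura and Végh [6] involve condition numbers of the constraint matrix, which are unbounded already for linear functions on four nodes.

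Allamigeon, Dadush, Loho, Natura and Végh [2] constructed a method whose iteration count is governed by a geometric quantity, the straight line complexity. Dadush, Koh, Natura, Olver and Végh [7] bounded this quantity polynomially for matrices with two nonzero entries per row or column. The preprint [18] announces a strongly polynomial algorithm of a different kind for all linear programs. Our subject is the behavior of path following, and we do not use that result.

We answer the question in three parts, under the assumptions stated in the abstract.

- For polynomial systems with arbitrary real nodes and weights, the method of [2] stops after $O(nm^{4.67})$ iterations (Theorem 1). This covers discrete moment problems and least absolute deviation fitting.
- For every weak Chebyshev system, in particular for splines, it stops after $m^{O(\log n)}$ iterations (Theorem 2).
- For $m\ge2n$ there are Chebyshev cones on which $m^{\Omega(\log n)}$ steps are necessary for every method that moves along segments in a wide neighborhood of a central path (Theorem 3 and Corollary 1). The instance depends on the barrier only through an upper bound on its parameter, and on the width of the neighborhood.

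Thus the worst case over Chebyshev systems is $m^{\Theta(\log n)}$ for $m\ge2n$. Polynomial systems are provably easier, although their cones have the same face lattices and the same Pfaffian formula for the barrier.

Both upper bounds start from the classical alternation property of extremal polynomials [12]. For polynomial systems we then split the nodes recursively at their largest gap. For general systems we use a halving argument, similar in spirit to Gusfield's bound for parametric shortest paths [11]. Related planar projections of polars of cyclic polytopes were studied by Amenta and Ziegler [4]. The lower bound combines the logarithmic scaling of [1] with a recursion in the spirit of Carstensen [5].

## 2. Linear programs over Chebyshev systems

Vectors $v_1,\dots,v_m$ spanning $\mathbf R^n$, $n\ge2$, form a *weak Chebyshev system* if

$$\det[v_{j_1},\dots,v_{j_n}]\ge0\qquad\text{for all } j_1<\dots<j_n .$$

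They form a *Chebyshev system* if all these determinants are positive. We call a weak Chebyshev system *polynomial* if

$$v_j=\omega_j(1,t_j,\dots,t_j^{n-1})^T,\qquad \omega_j>0,\quad t_1\le\dots\le t_m .$$

Trigonometric polynomials take this form after a change of basis and the substitution $t=\tan(\theta/2)$, with the origin of $\theta$ chosen so that $\pi$ is not a node.

We consider two problems. In the first, the signs $\sigma_j=\pm1$ and the numbers $b_j$ are arbitrary:

$$\min\langle c,x\rangle,\qquad s_j(x):=\sigma_j\langle v_j,x\rangle-b_j\ge0,\quad j=1,\dots,m. \tag{I}$$

Vectors may be repeated, so two-sided constraints are included. The second problem is posed on the cone $K=\{x:\langle v_j,x\rangle\ge0\ \forall j\}$ of [10], with a vector $a\in int(K^*)$:

$$\min\langle c,x\rangle,\qquad \langle a,x\rangle=1,\qquad s_j(x):=\langle v_j,x\rangle\ge0,\quad j=1,\dots,m. \tag{II}$$

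**Standing assumption.** Some feasible point has all $s_j>0$, and the set of optimal solutions is nonempty and bounded.

Let $gap(x)$ be $\langle c,x\rangle$ minus the optimal value. For $g\ge0$ put

$$S_i(g)=\max\{s_i(x): x\text{ feasible},\ gap(x)\le g\}.$$

**DEFINITION 1** ([2]). *Let $0<\eta\le1$. The straight line complexity $SLC_i(\eta)$ is the least $N$ such that on every interval $[0,\bar g]$ some continuous piecewise affine function $\varphi$ with at most $N$ pieces satisfies $\eta S_i\le\varphi\le S_i$.*

A strictly feasible primal-dual pair, with slacks $s_j$ and multipliers $y_j$, is *well centered* if

$$\sum_j(s_jy_j/\mu-1)^2\le1/36,\qquad \mu=\frac1m\sum_js_jy_j .$$

We use the following case of [2, Theorem 1.4], which is valid for all linear programs satisfying the standing assumption.

**PROPOSITION 1.** *Started at a well-centered pair, the subspace layered least squares method of [2] finds an exact optimal solution. For every $\eta\in(0,1]$ its number of iterations is*

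$$O\Big(\sqrt m\,\log(m/\eta)\sum_{i=1}^m SLC_i(\eta)\Big).$$

*Each iteration takes a number of arithmetic operations polynomial in $m$.*

Except in Example 1, we take the starting pair as given. For initialization in this framework see [7], [8].

We will also use three standard facts.

**(F1)** The weak Chebyshev property is preserved by repeating a vector, and by passing to the list $v_2,\dots,v_m,(-1)^{n-1}v_1$.

**(F2)** Every weak Chebyshev system is a limit of Chebyshev systems. This is Schoenberg's smoothing [15]; see [10, Section 4].

**(F3)** Suppose a finite system of linear inequalities has a bounded solution set and a point where all inequalities are strict. Then both properties persist under small changes of the coefficients, and the maximum of a linear function depends continuously on all the data.

The constraint $gap(x)\le g$ does not have Chebyshev structure. The next lemma replaces it, at the cost of a factor $m$, by constraints that do.

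**LEMMA 1.** *For either problem and every $i$ there are a constant $\kappa\ge0$ and a function*

$$f(g)=\max\{\langle v_0,z\rangle:\ \varepsilon_j\langle\bar v_j,z\rangle\le\beta_j(g),\ j=1,\dots,M\}\tag{2.1}$$

*such that*

$$(\kappa+f)/m\le S_i\le\kappa+f. \tag{2.2}$$

*Here $v_0=\pm v_i$ and $\varepsilon_j=\pm1$. The list $\bar v_1,\dots,\bar v_M$ contains each $v_j$ one to three times, in the original order. Each $\beta_j$ is a nonnegative constant or a positive multiple of $g$. For $g>0$ the system in (2.1) satisfies the hypothesis of (F3).*

**Proof.** Let $x^*$ be optimal.

For (I), duality gives $y_j\ge0$ with $gap(x)=\sum y_js_j(x)$ and $y_js_j(x^*)=0$. Take $\kappa=s_i(x^*)$, $v_0=\sigma_iv_i$ and the inequalities

$$-\sigma_j\langle v_j,z\rangle\le s_j(x^*)\ \ \text{for all } j,\qquad \sigma_j\langle v_j,z\rangle\le g/y_j\ \ \text{if } y_j>0 .$$

If $x$ is feasible with $gap(x)\le g$, then $z=x-x^*$ satisfies them. Conversely, if $z$ satisfies them, then $x^*+z/m$ is feasible with gap at most $g$. This proves (2.2). It also proves boundedness, since a bounded optimal set implies bounded sublevel sets. If $x^\circ$ is strictly feasible, all inequalities are strict at a small positive multiple of $x^\circ-x^*$.

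For (II), the vectors $a$ and $c-\langle c,x^*\rangle a$ lie in $K^*$. Write them as $\sum a_jv_j$ and $\sum y_jv_j$ with $a_j,y_j\ge0$. Take $\kappa=0$, $v_0=v_i$ and

$$-\langle v_j,z\rangle\le0,\qquad \langle v_j,z\rangle\le1/a_j\ \ \text{if } a_j>0,\qquad \langle v_j,z\rangle\le g/y_j\ \ \text{if } y_j>0 .$$

Every feasible point with gap at most $g$ satisfies these inequalities. Conversely, a solution $z$ lies in $K$ and has $\langle a,z\rangle\le m$, so the solution set is bounded. The point

$$x=z/m+(1-\langle a,z\rangle/m)x^*$$

is feasible, has gap at most $g$, and satisfies $s_i(x)\ge\langle v_i,z\rangle/m$. All inequalities are strict at a small positive multiple of a strictly feasible point. ∎

The function $f$ is nonnegative, nondecreasing, concave and piecewise affine on $[0,\infty)$. In particular, $f(g)/g$ is nonincreasing.

## 3. Polynomial systems

Put $\gamma=\log_29<3.17$.

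**THEOREM 1.** *For problem (I) or (II) over a polynomial system, under the standing assumption,*

$$SLC_i(\eta)\le2(3m)^\gamma\quad\text{for all } i,\qquad\text{where }\ \eta=m^{-1}(3m)^{-2n}.$$

*Consequently, from any well-centered pair, the method of [2] finds an exact optimum in*

$$O(nm^{\gamma+3/2}\log m)=O(nm^{4.67})$$

*iterations. The implied constants are absolute.*

Let $\Gamma\ge1$. We call $0<g_1<\dots<g_N$ a *$\Gamma$-separated sequence* for $f$ if

$$f(g_{k+1})>\Gamma f(g_k),\qquad \frac{f(g_k)}{g_k}>\Gamma\,\frac{f(g_{k+1})}{g_{k+1}},\qquad k=1,\dots,N-1. \tag{3.1}$$

**LEMMA 2.** *If no $\Gamma$-separated sequence for the function (2.1) has more than $N$ terms, then $SLC_i(m^{-1}\Gamma^{-2})\le2N$.*

**Proof.** The case $f\equiv0$ is trivial. Otherwise $f>0$ on $(0,\infty)$.

Take a longest separated sequence. For each term $g_k$ consider two intervals: the one where $f(g)$ is within a factor $\Gamma$ of $f(g_k)$, and the one where $f(g)/g$ is within a factor $\Gamma$ of $f(g_k)/g_k$. These intervals cover $(0,\infty)$, because an uncovered point could be inserted into the sequence.

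Cut $[0,\bar g]$ into at most $2N$ intervals, each contained in the closure of one of them. On each, the chord of $f$ lies between $f/\Gamma^2$ and $f$. Add $\kappa$ to the resulting interpolant, divide by $m$, and apply (2.2). ∎

For points of the plane write

$$(\lambda,y)\preceq(\lambda',y')\quad\text{if}\quad0\le y'-y\le\lambda'-\lambda,$$

and write $\prec$ if both inequalities are strict. Given signs $\varepsilon_1,\dots,\varepsilon_M$, a set of indices is *alternating* if its consecutive elements carry opposite signs.

**PROPOSITION 2.** *Let $u_1<\dots<u_M$ have pairwise distinct gaps $u_{j+1}-u_j$. For $j\ne l$ let $d(j,l)$ be the logarithm of the largest gap between $u_j$ and $u_l$. Let $B_1,\dots,B_M$ be affine functions of slope $0$ or $1$. Put*

$$T(\lambda)=\min_J\max_{j\in J}\Big(B_j(\lambda)-\sum_{l\in J\setminus\{j\}}d(j,l)\Big),\tag{3.2}$$

*where $J$ runs over the alternating $n$-element sets with a prescribed first sign, and at least one such set exists. Then every $\prec$-increasing sequence of points on the graph of $T$ has at most $M^\gamma$ terms.*

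We postpone the proof to the Appendix.

**Proof of Theorem 1.** Put $\Gamma=(3m)^n$, and let $g_1,\dots,g_N$ be $\Gamma$-separated for $f$. By Lemma 2 and Proposition 1 it suffices to show that $N\le M^\gamma$.

Up to a positive constant, $f(g)$ is the maximum of $\pm P(t_i)$ over polynomials $P$ of degree less than $n$, subject to $M$ one-sided bounds on values of $P$. Condition (3.1) consists of finitely many strict inequalities. By (F3) we may therefore replace the zero functions among the $\beta_j$ by small positive constants, and move the $M$ constraint nodes slightly and independently.

Do this so that the new nodes $\bar t_j$ are distinct and differ from $t_i$, and so that the numbers $u_j=1/(\bar t_j-t_i)$ have pairwise distinct gaps. Renumber them in increasing order. Write

$$P(t)=(t-t_i)^{n-1}\tilde P\big(1/(t-t_i)\big).$$

Then $\tilde P$ ranges over all polynomials of degree less than $n$, and $P(t_i)$ is its coefficient of $u^{n-1}$. After changing some signs $\varepsilon_j$ and multiplying the $\beta_j$ by positive constants, the constraints read $\varepsilon_j\tilde P(u_j)\le\beta_j(g)$.

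For every $n$-element set $J$, Lagrange interpolation gives

$$P(t_i)=\sum_{j\in J}\frac{\tilde P(u_j)}{\prod_{l\in J\setminus\{j\}}(u_j-u_l)}.$$

The coefficients are nonzero and alternate in sign. Hence the dual feasible bases are exactly the alternating sets with a certain first sign. Duality yields

$$f(g)=\min_J\sum_{j\in J}\frac{\beta_j(g)}{\prod_{l\in J\setminus\{j\}}|u_j-u_l|},$$

where the minimum is over these sets.

Define $T$ by (3.2) with $B_j(\lambda)=\ln\beta_j(e^\lambda)$. Since $e^{d(j,l)}\le|u_j-u_l|\le Me^{d(j,l)}$, we have

$$M^{1-n}e^{T(\lambda)}\le f(e^\lambda)\le n\,e^{T(\lambda)}.$$

Now $nM^{n-1}\le\Gamma$. Thus (3.1) implies that the points $(\ln g_k,T(\ln g_k))$ are $\prec$-increasing, and Proposition 2 gives $N\le M^\gamma$. ∎

**EXAMPLE 1.** The discrete moment problem asks for the extreme value of $\sum b_jy_j$ over masses $y_j\ge0$ at the nodes $t_j$, with the first $n$ moments prescribed. It is the dual of a problem (I) over a polynomial system.

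As a second application, let $m\ge n+2$ nodes be distinct, and minimize $\sum_j|\phi_j-P(t_j)|$ over polynomials of degree less than $n$. The dual problem maximizes $\sum\phi_jy_j$ subject to $-1\le y_j\le1$, where

$$y_j=R(t_j)\Big/\prod_{l\ne j}(t_j-t_l),\qquad\deg R<m-n .$$

This is a problem (I) over a polynomial system with $2m$ inequalities. The point $y=0$ with multipliers $\mu\pm\phi_j/2$, where $\mu=1+5\sum|\phi_j|$, is well centered. So least absolute deviation fitting is solved exactly in $O(m^{5.67})$ iterations, for all nodes and all data.

## 4. Arbitrary weak Chebyshev systems

Without a product formula for the determinants, only the sign pattern remains available. It is enough for a quasi-polynomial bound.

**THEOREM 2.** *For problem (I) or (II) over a weak Chebyshev system, under the standing assumption,*

$$SLC_i(1/m)\le3m\,(5nm)^{2\lceil\log_2n\rceil}\qquad\text{for all } i.$$

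*Consequently, from any well-centered pair, the method of [2] finds an exact optimum in $m^{O(\log n)}$ iterations.*

**Proof.** By (2.2) and Proposition 1, it suffices to bound the number $N$ of affine pieces of $f$. Choose $g_1<\dots<g_N$ in the interiors of these pieces. Then

$$f\Big(\frac{g_k+g_{k'}}2\Big)>\frac{f(g_k)+f(g_{k'})}2\qquad\text{for }k\ne k'. \tag{4.1}$$

Use (F1) to start the list at $v_i$, absorbing signs into the $\varepsilon_j$, and replace $z$ by $-z$ if necessary. Then $v_0,\bar v_1,\dots,\bar v_M$ is a weak Chebyshev system. By (F2) and (F3) we may perturb it to a Chebyshev system while keeping (4.1). The new $f$ is finite and concave on $[g_1,g_N]$, and is not affine on any $[g_k,g_{k'}]$.

*Optimal bases.* Let $j_1<\dots<j_n$. By Cramer's rule, the coefficient of $\bar v_{j_r}$ in the expansion of $v_0$ has sign $(-1)^{r-1}$. So every dual feasible basis satisfies $\varepsilon_{j_r}=(-1)^{r-1}$.

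For each $k$ choose an optimal point $z^k$ and an optimal dual basis $J^k$ for $f(g_k)$. We regard $J^k$ as an increasing $n$-tuple. Its constraints are active at $z^k$. The tuples $J^k$ are distinct, since a basis that is optimal at two parameters makes $f$ affine between them.

*A forbidden pattern.* Let $k_0<k_1<k_2$ and $l<l'$. Suppose that $J^{k_0}$ and $J^{k_2}$ have the same entries $p_l,\dots,p_{l'}$ in positions $l,\dots,l'$. Write $J^{k_1}=(q_1,\dots,q_n)$. We claim that

$$q_l<p_l\quad\text{and}\quad p_{l'}<q_{l'}\quad\text{cannot both hold.}\tag{4.2}$$

Write $g_{k_1}=\theta g_{k_0}+(1-\theta)g_{k_2}$ and put $w=z^{k_1}-\theta z^{k_0}-(1-\theta)z^{k_2}$. Then $\langle v_0,w\rangle>0$, because $f$ is not affine on $[g_{k_0},g_{k_2}]$. Since the $\beta_j$ are affine,

$$(-1)^{r-1}\langle\bar v_{q_r},w\rangle\ge0\quad(1\le r\le n),\qquad(-1)^{r}\langle\bar v_{p_r},w\rangle\ge0\quad(l\le r\le l').$$

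If (4.2) fails, the values $\langle\bar v_j,w\rangle$ alternate weakly in sign along the $n+2$ increasing indices

$$q_1,\dots,q_l,\ p_l,\dots,p_{l'},\ q_{l'},\dots,q_n .$$

The linear relation among the first $n+1$ of these vectors has nonzero coefficients of alternating signs. Hence these $n+1$ values all vanish, and $w=0$. This contradiction proves (4.2).

*Counting.* For an interval $I\subset\{1,\dots,n\}$ of positions, let $N(I)$ be the number of distinct restrictions $J^k|_I$. If $|I|=1$, then $N(I)\le M$. Otherwise split $I$ into two intervals $I',I''$ of length at most $\lceil|I|/2\rceil$.

Call $k$ *special* if it is the first or the last occurrence of some restriction to $I'$ or to $I''$. There are at most $2N(I')+2N(I'')$ special indices, and they include $1$ and $N$. The other indices therefore form at most that many maximal runs of consecutive integers.

Within one run, any two restrictions to $I'$ are comparable in the componentwise order. Indeed, two incomparable ones can be named $p$ and $q$ so that $q_l<p_l$ and $p_{l'}<q_{l'}$ for some $l<l'$ in $I'$. The first occurrence of $p$ precedes the run and its last occurrence follows it, contrary to (4.2).

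A chain in $\{1,\dots,M\}^{I'}$ has at most $|I'|M$ elements. The same argument applies to $I''$. So a run contributes at most $|I'||I''|M^2\le n^2M^2/4$ restrictions to $I$, and

$$N(I)\le2\big(N(I')+N(I'')\big)\big(1+n^2M^2/4\big)\le2n^2M^2\max\{N(I'),N(I'')\}.$$

By induction $N\le M(2n^2M^2)^{\lceil\log_2n\rceil}$. It remains to use $M\le3m$. ∎

## 5. A lower bound for all barriers

Call a feasible point $x$ *$\eta$-central* if $s_i(x)\ge\eta\,S_i(gap(x))$ for all $i$. A polygonal path in the feasible set is $\eta$-central if all its points of positive gap are. The following known observation (cf. [2], [3]) shows that this notion covers every barrier.

**LEMMA 3.** *Every point $x$ on the central path of a $\vartheta$-self-concordant barrier $\Phi$ for the feasible set is $(1+\sqrt\vartheta)^{-2}$-central.*

**Proof.** If $x'$ is feasible and $gap(x')\le gap(x)$, then $\langle\Phi'(x),x'-x\rangle\ge0$. By [13, Theorem 4.2.5], the local norm of $x'-x$ at $x$ is at most $\vartheta+2\sqrt\vartheta$. The unit ball of this norm around $x$ is feasible. Hence $s_i(x')\le(1+\vartheta+2\sqrt\vartheta)s_i(x)$. ∎

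For $0<\theta<1$, the *wide neighborhood* of width $\theta$ consists of the feasible points whose slacks are at least $1-\theta$ times those of the central point with the same gap. Its points are therefore $\eta$-central with $\eta=(1-\theta)(1+\sqrt\vartheta)^{-2}$.

**THEOREM 3.** *Let $h,p\ge1$ be integers, $n\ge2^{h+1}-1$, $m\ge n+(p+1)2^h$ and $0<\eta\le1$. For each of the types (I) and (II) there are a number $\bar g>0$ and a problem over a Chebyshev system of $m$ vectors in $\mathbf R^n$, satisfying the standing assumption, with the following property. Every $\eta$-central polygonal path from a point with gap at least $\bar g$ to an optimal solution has more than*

$$\tfrac12(2p-1)^h$$

*segments. For type (II), $\bar g$ is less than $\eta$ times the largest gap of a feasible point.*

The last assertion shows that the starting condition is natural. By the argument of Lemma 3, applied to the affine function $gap$, it holds at the minimizer of any barrier with $(1+\sqrt\vartheta)^{-2}\ge\eta$.

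We identify vectors with linear forms and build the system by attaching polygons.

**LEMMA 4.** *Let $z$ be one of the forms of a weak Chebyshev system on $\mathbf R^k$. Take new variables $\xi,\zeta$ and numbers $\alpha>0$, $0<\rho_1<\dots<\rho_p$. Insert immediately after $z$ the forms*

$$\xi,\quad\alpha(\xi/\rho_1+\rho_1\zeta)-z,\quad\dots,\quad\alpha(\xi/\rho_p+\rho_p\zeta)-z,\quad\zeta .$$

*The result is a weak Chebyshev system on $\mathbf R^{k+2}$.*

**Proof.** In the coordinates $(z,\xi,\zeta)$, the new forms are positive multiples of $(-\rho,\alpha,\alpha\rho^2)$ for $\rho=0,\rho_1,\dots,\rho_p$, followed by the limiting direction as $\rho\to\infty$. By Vandermonde's formula, any three of them have a nonnegative determinant. So does $(1,0,0)$ followed by any two of them.

Choose $k+2$ forms from the whole list. Their determinant vanishes unless exactly two or three are new.

- If two are new, the determinant is a nonnegative multiple of the determinant of the $k$ old ones.
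- If three are new, their exterior product is a nonnegative multiple of $z\wedge\xi\wedge\zeta$. The determinant is then a nonnegative multiple of that of the $k-1$ old forms with $z$ inserted in its place.

In both cases we moved two adjacent factors to the end, which does not change the sign. The forms clearly span. ∎

**Proof of Theorem 3.** Put $q=2p-1$ and $Q=q^h$, and fix $\tau>2^{2h+1}/\eta$.

*The cone.* Take a complete binary tree of height $h$, with leaves at height $0$. The root has type $+$, and every inner vertex has one child of type $+$ and one of type $-$. Assign a nonnegative variable to each vertex.

Consider a vertex of height $r\ge1$ with variable $z$. Let $\xi$ and $\zeta$ be the variables of its children of types $+$ and $-$, and put $\ell=q^{h-r}$. Impose the $p$ inequalities

$$z\le\alpha\,(\tau^{-j\ell/2}\xi+\tau^{j\ell/2}\zeta),\qquad0\le j\le q. \tag{5.1}$$

For a vertex of type $+$ we take $j$ even and $\alpha=1$. For a vertex of type $-$ we take $j$ odd and $\alpha=\tau^{-\ell/2}$.

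Apply Lemma 4 repeatedly, starting from the root variable. It shows that the constraints can be ordered as a weak Chebyshev system in which $s_1$ is the root variable. To reach dimension $n$, append extra nonnegative variables at the end of the list.

*The problems.* Let $\Sigma_+$ and $\Sigma_-$ be the sums of the leaf variables of the two types, and let $\Sigma_0$ be the sum of the extra variables.

- For type (II), minimize $\Sigma_+$ subject to $\tau^{-Q}\Sigma_++\Sigma_-+\Sigma_0=1$. By (5.1), this normalizing form is positive at all nonzero points of the cone.
- For type (I), minimize $\Sigma_++\Sigma_0$, with the additional upper bound $1$ on each leaf variable of type $-$.

Repeat constraints until there are $m$ of them. Both problems satisfy the standing assumption and have optimal value $0$.

*The root variable.* For $0\le\lambda\le Q$ put

$$\delta_r=dist(\lambda,2q^{h-r}\mathbf Z),\qquad E_r^\pm=(\lambda\pm\delta_r)/2 .$$

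Give the leaves of type $+$ the value $\tau^\lambda$ and those of type $-$ the value $1$. Going up the tree, give each variable the largest value allowed by (5.1). We claim that a vertex of height $r$ and type $\pm$ receives a value between $\tau^{E_r^\pm}$ and $2^r\tau^{E_r^\pm}$.

For $r=0$ this holds because $\delta_0=\lambda$. For the induction step, note that

$$\max\{E_{r-1}^+-j\ell/2,\ E_{r-1}^-+j\ell/2\}=\big(\lambda+|\delta_{r-1}-j\ell|\big)/2 .$$

Here $0\le\delta_{r-1}\le q\ell$ and $\delta_{r-1}\equiv\pm\lambda\pmod{2\ell}$. So the minimum of $|\delta_{r-1}-j\ell|$ over even $j\in[0,q]$ is $\delta_r$, and over odd $j\in[0,q]$ it is $\ell-\delta_r$. Including the factor $\alpha$, we obtain the exponents $E_r^+$ and $E_r^-$. A sum of two positive numbers lies between their maximum and twice their maximum, and the claim follows.

For integer $\lambda$ we have $E_h^+=\lceil\lambda/2\rceil$. With $g_\lambda=\tau^\lambda/2$, this gives in both problems

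$$2^{-h}\tau^{\lceil\lambda/2\rceil}\le S_1(g_\lambda)\le2^h\tau^{\lceil\lambda/2\rceil},\qquad\lambda=0,1,\dots,Q. \tag{5.2}$$

For the upper bound, a point with gap at most $g_\lambda$ has leaf values at most $\tau^\lambda$ and $1$ respectively. For the lower bound, set the extra variables to zero and give each of the $2^{h-1}$ leaves of type $+$ the value $2^{-h}\tau^\lambda$. The leaves of type $-$ can then take a common value of at least $2^{-h}$.

By (5.2) and the choice of $\tau$, every odd $\lambda$ with $1\le\lambda\le Q-2$ satisfies

$$S_1(g_{\lambda-1})+\tau^{-1}S_1(g_{\lambda+1})<\eta\,S_1(g_\lambda). \tag{5.3}$$

Put $\bar g=g_{Q-1}$. For type (II) the largest gap is $\tau^Q$, and $\bar g<\eta\tau^Q$.

These are finitely many strict inequalities. By (F2), and by (F3) applied to sublevel sets of the objective, they survive a small perturbation of the constraint vectors to a Chebyshev system. So does the standing assumption.

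*Counting segments.* Take a path as in the theorem, and an odd $\lambda$ as in (5.3). Suppose no vertex of the path has its gap in $(g_{\lambda-1},g_{\lambda+1})$. Then one segment passes through all these gaps. On it, $s_1$ is an affine function $\varphi$ of the gap, with $\eta S_1\le\varphi\le S_1$. But

$$\varphi(g_\lambda)=\frac{\tau\varphi(g_{\lambda-1})+\varphi(g_{\lambda+1})}{\tau+1}\le S_1(g_{\lambda-1})+\tau^{-1}S_1(g_{\lambda+1}),$$

which contradicts (5.3). Thus each of these $(Q-1)/2$ disjoint intervals contains the gap of an inner vertex of the path. The path has at least $(Q+1)/2$ segments. ∎

**COROLLARY 1.** *Let $m\ge2n$, with $n$ sufficiently large, and let $\vartheta\ge1$ and $0<\theta<1$. There are problems of both types over Chebyshev systems, and a number $\bar g$ as in Theorem 3, with the following property. For every self-concordant barrier with parameter at most $\vartheta$, a method that moves along segments in the wide neighborhood of width $\theta$ needs $m^{\Omega(\log n)}$ steps to pass from gap $\bar g$ to an optimum. The implied constant is absolute.*

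**Proof.** Take $h=\lfloor\frac12\log_2n\rfloor$ and $p=\lfloor(m-n)2^{-h}\rfloor-1$. For large $n$,

$$2p-1\ge m/\sqrt n-5\ge\sqrt{2m}-5\ge\sqrt m .$$

Apply Lemma 3 and Theorem 3. ∎

In particular, the corollary applies to the universal barrier of [10], restricted to the hyperplane in (II).

**REMARK 1.** For fixed $n$ and large $m$, the exponents of $m$ in Theorems 2 and 3 are $2\log_2n+O(1)$ and $\log_2n-O(1)$. We have not closed this factor of two. Nor do we know whether a polynomial bound as in Theorem 1 holds for splines.

## 6. Appendix. Proof of Proposition 2

Let $C$ be an interval of indices. If $|C|\ge2$, let $d_C$ be the logarithm of the largest gap inside $C$. This gap splits $C$ into a left part $L$ and a right part $R$. We have $d(j,l)=d_C$ if $j,l$ lie in different parts, and $d(j,l)<d_C$ if they lie in the same part. If $|C|=1$, put $d_C=-\infty$.

For real $D\ge d_C$, an integer $k\ge1$ and a sign $\varepsilon$, define

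$$F_C^D(k,\varepsilon;\lambda)=\min_J\max_{j\in J}\Big(B_j(\lambda)+\sum_{l\in J\setminus\{j\}}\big(D-d(j,l)\big)\Big).$$

The minimum is over alternating $k$-element sets $J\subset C$ with first sign $\varepsilon$, and equals $+\infty$ if there are none. Put $F_C^D(0,\varepsilon;\lambda)=-\infty$. Each finite function in this family is nondecreasing and $1$-Lipschitz in $\lambda$.

We need two comparisons. For $k\ge1$,

$$F_C^D(k',\varepsilon';\lambda)\ge F_C^D(k,\varepsilon;\lambda)\qquad\text{if }k'>k, \tag{6.1}$$

$$F_C^D(k+2,\varepsilon;\lambda)>F_C^D(k,\varepsilon;\lambda)\qquad\text{if the left side is finite.} \tag{6.2}$$

For (6.1), an alternating set of size $k'$ contains one of size $k$ with either first sign, and all terms $D-d(j,l)$ are nonnegative.

For (6.2), take a minimizing set of size $k+2$. If it meets both $L$ and $R$, delete its last element in $L$ and its first element in $R$. Otherwise delete its last two elements. The remaining set is alternating with first sign $\varepsilon$. Each of its elements has lost a strictly positive term, coming from a deleted element of its own part. This proves (6.2).

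A *track* for $(C,D)$ is a finite sequence of points

$$X_1\preceq X_2\preceq\dots,\qquad X_t=(\lambda_t,y_t),$$

with labels $(k_t,\varepsilon_t)$, $k_t\ge1$, such that $y_t=F_C^D(k_t,\varepsilon_t;\lambda_t)$. The *class* of a label $(k,\varepsilon)$ is the pair $(k\bmod2,\varepsilon)$, so there are four classes. The step from $X_t$ to $X_{t+1}$ is *counted* if $X_t\prec X_{t+1}$ and the two labels have the same class.

**LEMMA 5.** *A track for $(C,D)$ has at most $|C|^\gamma-1$ counted steps.*

Proposition 2 follows from this lemma. Indeed, for $C=\{1,\dots,M\}$ the function $T$ differs by a constant from one of the functions $F_C^D(n,\varepsilon;\cdot)$. A $\prec$-increasing sequence of $N$ points on its graph gives a track with $N-1$ counted steps.

**Proof.** We use induction on $|C|$. If $C=\{j\}$, all points lie on the graph of $B_j$. Its slope is $0$ or $1$, so no step is counted. Let $|C|\ge2$.

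*Step 1: reduction to $D=d_C$.* We have

$$F_C^{d_C}(k,\varepsilon;\lambda)=F_C^D(k,\varepsilon;\lambda)-(k-1)(D-d_C).$$

Keep the labels and replace $y_t$ by $y_t'=y_t-(k_t-1)(D-d_C)$. We check that this gives a track for $(C,d_C)$ in which counted steps remain counted.

If $k_{t+1}=k_t$, the increment is unchanged.

If $k_{t+1}>k_t$, then $y'_{t+1}-y'_t\le y_{t+1}-y_t\le\lambda_{t+1}-\lambda_t$. Also, by (6.1),

$$y'_{t+1}\ge F_C^{d_C}(k_t,\varepsilon_t;\lambda_{t+1})\ge y'_t .$$

If $k_{t+1}<k_t$, then $y'_{t+1}-y'_t\ge y_{t+1}-y_t\ge0$. Also,

$$y'_{t+1}\le F_C^{d_C}(k_t,\varepsilon_t;\lambda_{t+1})\le y'_t+\lambda_{t+1}-\lambda_t .$$

For a counted step, the bounds on $y_{t+1}-y_t$ are strict, and the first inequality in each display is strict by (6.2). So we may assume $D=d_C$.

Reversing the order of the indices permutes the four classes, so we may also assume $|R|\le|L|$. The terms $D-d(j,l)$ with $j\in L$ and $l\in R$ now vanish. Therefore

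$$F_C^D(k,\varepsilon;\lambda)=\min_{0\le r\le k}\max\{F_L^D(k-r,\varepsilon;\lambda),\ G_r(\lambda)\}, \tag{6.3}$$

where

$$G_r(\lambda)=F_R^D\big(r,(-1)^{k-r}\varepsilon;\lambda\big),\qquad r\ge0 .$$

The functions $G_r$ depend on $(k,\varepsilon)$ only through its class. By (6.1) they are nondecreasing in $r$. Let $Z$ be the union of the graphs of all the finite functions $F_R^D(r,\pm1;\cdot)$.

*Step 2: counted steps whose closed segment meets $Z$.* Suppose there are $A$ such steps. Choose a point of $Z$ on the first, the third, the fifth of them, and so on. Between any two chosen points lies a whole counted step. Hence the $\lceil A/2\rceil$ chosen points are $\prec$-increasing.

At least a quarter of them lie on graphs whose labels have the same class. These points form a track for $(R,D)$ in which every step is counted. By induction there are at most $|R|^\gamma$ of them, and so

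$$A\le8|R|^\gamma .$$

*Step 3: the other counted steps.* Let $X=(\lambda,y)$ be an endpoint of such a step, with label $(k,\varepsilon)$. Let $\nu$ be the largest $r\ge0$ with $G_r(\lambda)<y$. Since $X\notin Z$, we have $G_r(\lambda)>y$ for $r>\nu$.

The minimum in (6.3) equals $y$. Hence $\nu<k$, since otherwise the term $r=k$ would be smaller than $y$. The minimum is attained at some $r\le\nu$, and for that $r$ we have $F_L^D(k-r,\varepsilon;\lambda)=y$. By (6.1), $F_L^D(k-\nu,\varepsilon;\lambda)\le y$. Strict inequality would make the term $r=\nu$ smaller than $y$. Thus

$$y=F_L^D(k-\nu,\varepsilon;\lambda).$$

Give $X$ the new label $(k-\nu,\varepsilon)$.

The two endpoints of the step have labels of the same class, so they use the same functions $G_r$. The segment between them misses $Z$, so they have the same $\nu$. Their new labels therefore also have the same class.

Consequently, the endpoints of all these steps, taken in their original order, form a track for $(L,D)$ in which each of these steps is counted. By induction there are at most $|L|^\gamma-1$ of them.

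Altogether the number of counted steps is at most

$$|L|^\gamma-1+8|R|^\gamma\le(|L|+|R|)^\gamma-1 .$$

The last inequality holds because $(x+|R|)^\gamma-x^\gamma$ increases with $x$ and equals $(2^\gamma-1)|R|^\gamma=8|R|^\gamma$ at $x=|R|$. ∎

## REFERENCES

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, *Log-barrier interior point methods are not strongly polynomial*, SIAM J. Appl. Algebra Geom., 2 (2018), pp. 140–178.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura and L. A. Végh, *Interior point methods are not worse than Simplex*, arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proc. 54th ACM Symposium on Theory of Computing, 2022.

[4] N. Amenta and G. M. Ziegler, *Shadows and slices of polytopes*, Proc. 12th ACM Symposium on Computational Geometry, 1996.

[5] P. J. Carstensen, *The complexity of some problems in parametric linear and combinatorial programming*, Ph.D. thesis, University of Michigan, 1983.

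[6] D. Dadush, S. Huiberts, B. Natura and L. A. Végh, *A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix*, arXiv:1912.06252.

[7] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, *A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column*, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[8] D. Dadush, Z. K. Koh, B. Natura, N. Olver and L. A. Végh, *Solving classes of linear programs with strongly polynomial straight line complexity in strongly polynomial time*, arXiv:2610.26073.

[9] L. Faybusovich, *Self-concordant barriers for cones generated by Chebyshev systems*, SIAM J. Optim., 12 (2002), pp. 770–781.

[10] L. Faybusovich and M. Gekhtman, *Calculation of universal barrier functions for cones generated by Chebyshev systems over finite sets*, SIAM J. Optim., 14 (2004).

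[11] D. Gusfield, *Sensitivity analysis for combinatorial optimization*, Ph.D. thesis, University of California, Berkeley, 1980.

[12] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[13] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[14] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[15] I. J. Schoenberg, *An isoperimetric inequality for closed curves convex in even-dimensional Euclidean spaces*, Acta Math., 91 (1954), pp. 143–164.

[16] S. A. Vavasis and Y. Ye, *A primal-dual interior point method whose running time depends only on the constraint matrix*, Math. Programming, 74 (1996), pp. 79–120.

[17] *Markov decision processes have exponential straight line complexity*, preprint, arXiv:2612.34243.

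[18] *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, preprint, arXiv:2612.15390.
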